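# Graph reduction with optimal spectral and cut guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a graph's spectrum and cut structure must survive a good reduction? Loukas showed that restricted spectral approximation with constant $\epsilon$ controls the $k$-th eigenvalue when $\epsilon^2<\lambda_2/\lambda_k$. Classical Rayleigh–Ritz theory improves this to a factor $1/(1-\epsilon^2)$ for all $\epsilon<1$. I prove that the worst-case factor is exactly $1+\epsilon^2$ if and only if $\epsilon\le 0.915\ldots$, and that it grows only as $\frac1{2\pi}\ln\frac1{1-\epsilon^2}$ when $\epsilon\to1$. The matching examples are coarsenings of weighted graphs.

The paper then turns to cuts. Every family of disjoint sets is shown to have a nearby counterpart in the coarse graph. For sparse cuts this gives a conductance guarantee that is linear, independent of the number of sets, and tight up to a constant for fixed $\epsilon$.

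## 1 Introduction

A reduced graph is useful to the extent that computations on it reflect the original. Loukas (2018) proposed to measure this by *restricted spectral approximation*: reducing and lifting any combination of the first $k$ eigenvectors should incur relative error at most $\epsilon$ in the Laplacian semi-norm. The measure has since become a standard criterion for coarsening (Joly and Keriven, 2024; Joly et al., 2025).

Its main justification is an eigenvalue theorem (Loukas, 2018, Theorem 3.3). With scaling constants $\gamma_1,\gamma_2$ recalled below, the eigenvalues $\tilde\lambda_k$ of the reduced matrix satisfy
$$\gamma_1\lambda_k\le\tilde\lambda_k\le\gamma_2\,\frac{(1+\epsilon)^2}{1-\epsilon^2\lambda_k/\lambda_2}\,\lambda_k\qquad\text{if }\epsilon^2<\lambda_2/\lambda_k.\tag{1}$$
The condition is restrictive, since a single bottleneck can make $\lambda_2/\lambda_k$ arbitrarily small.

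The best bound that I know of comes from numerical analysis. Let $\hat\lambda_k$ be the $k$-th Ritz value of a positive definite $L$ on a trial space. Then $1-\lambda_k/\hat\lambda_k$ is at most the squared sine of the largest angle, in the $L$-inner product, from the span of the first $k$ eigenvectors to that space (Knyazev, 1986; Knyazev and Argentati, 2010, Theorem 2.5). For graph reduction, where $\tilde\lambda_k\le\gamma_2\hat\lambda_k$, this gives
$$\hat\lambda_k\le\frac{\lambda_k}{1-\epsilon^2}.\tag{2}$$

**Exploiting orthogonality.** Bound (2) uses only that the coarse space contains a good approximation of each low-frequency vector. Restricted approximation says that the *Euclidean projection* is such an approximation. I encode this additional information in a matrix equation of Stein type, and solving it leads to the following results.

- *Eigenvalues.* The factor in (2) drops to $1+\epsilon^2$ up to an explicit threshold and is logarithmic beyond it (Theorem 3.3). The factor, the threshold and the leading constant of the logarithm are all optimal (Theorem 3.7).
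- *Eigenspaces and arbitrary vectors.* The same analysis controls principal eigenspaces and the reconstruction error of every vector, with constants that remain bounded as $\epsilon\to1$.
- *Cuts.* Loukas bounded the coarse conductance by a square root of the original one and left stronger guarantees as an open question. Theorem 3.5 provides one, and it applies to each cut individually.

These statements concern any reduction with a given $\epsilon$, however it was found. They are thus complementary to constructions of small reweighted graphs, such as that of Li and Schild (2018).

## 2 Graph reduction and coarsening

### 2.1 The reduction scheme

Let $L\in\mathbb R^{N\times N}$ be positive semidefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_i$. Write $U_k=[u_1,\dots,u_k]$, $\mathbf U_k=\operatorname{span}(U_k)$ and $\|x\|_L^2=x^\top Lx$. Given $P\in\mathbb R^{n\times N}$ of rank $n<N$, set
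$$P^+=P^\top(PP^\top)^{-1},\qquad L_c=(P^+)^\top LP^+,\qquad \Pi=P^+P.$$
Throughout, $k\le n$ and the orthogonal projection $\Pi$ is assumed to fix $\ker L$.

Denote by $\tilde\lambda_i$ the eigenvalues of $L_c$, and by $\hat\lambda_i$ those of $L_cy=\hat\lambda\,(PP^\top)^{-1}y$, both in increasing order. The latter are the Ritz values of $L$ on $\operatorname{im}\Pi$. The first $k$ orthonormal Ritz vectors $P^+y$ form the matrix $\hat U_k$. If $\gamma_1$ and $\gamma_2$ are the smallest and largest eigenvalues of $(PP^\top)^{-1}$, the min-max principle gives
$$\lambda_i\le\hat\lambda_i\qquad\text{and}\qquad\gamma_1\hat\lambda_i\le\tilde\lambda_i\le\gamma_2\hat\lambda_i.\tag{3}$$

### 2.2 Coarsening

Suppose that $L$ is the Laplacian of a connected weighted graph $G$. A *coarsening* partitions the vertices into $n$ connected *contraction sets*, and $P$ averages over each of them. Then $L_c$ is the Laplacian of the contracted graph $G_c$, and $\gamma_1,\gamma_2$ are the extreme set sizes. I call a vector *coarse* if it is constant on contraction sets, and a vertex set *coarse* if its indicator is.

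Several levels of coarsening compose into a single partition with the same $L_c$. Averaging level by level may, however, produce an oblique projection in place of $\Pi$. Like the proof of (1), my spectral results use the orthogonal projection. Bound (2) and the cut results allow any projection onto the coarse vectors.

## 3 Consequences of restricted approximation

### 3.1 Restricted spectral approximation

**Definition 3.1** (Loukas, 2018). For a subspace $\mathbf R$, the matrices $L_c$ and $L$ are called *$(\mathbf R,\epsilon)$-similar* when $\|x-\Pi x\|_L\le\epsilon\|x\|_L$ for all $x\in\mathbf R$.

Although the definition involves only a subspace, it constrains every vector.

**Proposition 3.2.** *If $L_c$ and $L$ are $(\mathbf U_k,\epsilon)$-similar with $\epsilon<1$, then*
$$\lambda_{k+1}\|x-\Pi x\|_2^2\le(1+\epsilon^2)\|x\|_L^2\qquad\text{for all }x\in\mathbb R^N.$$

In algebraic multigrid, such an inequality is known as a weak approximation property.

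### 3.2 Guarantees for the spectrum

Let $\epsilon_*=0.915\ldots$ be the unique solution in $(0,1)$ of $1-\sqrt{1-\epsilon^2}=2(1-\epsilon^4)$, and define
$$F(\epsilon)=\begin{cases}1+\epsilon^2&\text{if }\epsilon\le\epsilon_*,\\[1mm] 1+\epsilon^2+\dfrac{\epsilon^2}{2\pi}\ln\dfrac1{1-\epsilon^2}&\text{if }\epsilon_*<\epsilon<1.\end{cases}$$
The main result is the following.

**Theorem 3.3** (Eigenvalue approximation). *If $L_c$ and $L$ are $(\mathbf U_k,\epsilon)$-similar with $\epsilon<1$, then $\lambda_k\le\hat\lambda_k\le F(\epsilon)\lambda_k$. In particular,*
$$\gamma_1\lambda_k\le\tilde\lambda_k\le\gamma_2F(\epsilon)\lambda_k.$$

The factor $F(\epsilon)$ is strictly smaller than those of (1) and (2) for every $\epsilon\in(0,1)$:

| $\epsilon$ | (1), in its best case $\lambda_k=\lambda_2$ | (2) | $F(\epsilon)$ |
|---|---|---|---|
| 0.5 | 3 | 1.33 | 1.25 |
| 0.9 | 19 | 5.26 | 1.81 |
| 0.99 | 199 | 50.3 | 2.59 |

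Sums of eigenvalues need no logarithm, and neither do eigenspaces. Below, $\Theta$ denotes the canonical angles.

**Theorem 3.4** (Eigenspace approximation). *Suppose that $L_c$ and $L$ are $(\mathbf U_i,\epsilon_i)$-similar with $\epsilon_i<1$ for each $i\le k$. Then*
$$(\lambda_{k+1}-\lambda_k)\,\|\sin\Theta(U_k,\hat U_k)\|_F^2\le\sum_{i\le k}(\hat\lambda_i-\lambda_i)\le\sum_{i\le k}\epsilon_i^2\lambda_i.$$

The first inequality is standard. In the second, (2) would give $\epsilon_i^2/(1-\epsilon_i^2)$ in place of $\epsilon_i^2$. For $PP^\top=I$, the eigenspace bound of Loukas (2018) has the additional first-order term $\sum_{i\le k}(2\lambda_i+\lambda_k)\epsilon_i$.

### 3.3 Guarantees for partitioning

Consider now a coarsening of $G$. Let $D$ be the degree matrix, $w(\mathcal S)$ the sum of the degrees in $\mathcal S$, and $\operatorname{cut}(\mathcal S)$ the weight of the edges leaving $\mathcal S$. For $j\ge2$, define
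$$\phi_j(G)=\min_{\mathcal S_1,\dots,\mathcal S_j}\max_i\frac{\operatorname{cut}(\mathcal S_i)}{\min\{w(\mathcal S_i),w(\bar{\mathcal S}_i)\}},$$
where the sets are disjoint and nonempty. Let $\phi_j(G_c)\ge\phi_j(G)$ be the same minimum over coarse sets. This amounts to keeping contracted edges as self-loops. Discarding them, as Loukas does, increases conductances by at most the largest ratio $w(\mathcal C)/\operatorname{cut}(\mathcal C)$ of a contraction set $\mathcal C$.

Let $0=\mu_1<\mu_2\le\dots\le\mu_N\le2$ be the eigenvalues of $Lx=\mu Dx$, and let $\mathbf R_k$ be spanned by the first $k$ eigenvectors.

**Theorem 3.5** (Cut approximation). *Let $L_c$ and $L$ be $(\mathbf R_k,\epsilon)$-similar with $\epsilon<1$, where $\Pi$ is any projection onto the coarse vectors. Set $\kappa=1/(1-\epsilon^2)$. For any disjoint sets $\mathcal S_1,\dots,\mathcal S_j$ there are disjoint, possibly empty, coarse sets $\mathcal T_1,\dots,\mathcal T_j$ such that, for every $i$,*
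$$\operatorname{cut}(\mathcal T_i)\le\frac{8\kappa}{\sqrt{\mu_{k+1}}}\operatorname{cut}(\mathcal S_i)\qquad\text{and}\qquad w(\mathcal S_i\triangle\mathcal T_i)\le\frac{8\kappa}{\mu_{k+1}}\operatorname{cut}(\mathcal S_i).$$
*If $\Pi$ takes degree-weighted averages, this also holds with $\kappa=4$.*

**Corollary 3.6.** *Under the same hypotheses, with $\kappa=1/(1-\epsilon^2)$:*

*(a) If $\phi_j(G)\le\mu_{k+1}/(16\kappa)$, then $\phi_j(G_c)\le16\kappa\,\phi_j(G)/\sqrt{\mu_{k+1}}$.*

*(b) If $2j\le k$, then $\phi_j(G_c)=O(\kappa^{3/2}\sqrt{\log j})\cdot\min\{\sqrt{\phi_j(G)},\ \phi_j(G)/\sqrt{\mu_{k+1}}\}$.*

The bound of Loukas (2018) has the square-root form in (b) and requires $\epsilon^2<\mu_2/\mu_{2j}$. A linear bound can also be obtained by combining (2) with the improved Cheeger inequalities of Kwok et al. (2013), but it loses a further factor $k$ for $j=2$ and $kj^6$ in general.

The proof borrows three ideas. Arora et al. (2010) use that sparse cuts lie close to the principal eigenspace. The non-uniform random threshold follows Kwok et al. (2013). Disjointness is obtained by uncrossing, as for the isolating cuts of Dahlhaus et al. (1994).

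### 3.4 Limits of the guarantees

Let $F^*(\epsilon)$ be the supremum of $\hat\lambda_k/\lambda_k$ over connected weighted graphs, indices $k\ge2$ with $\lambda_k<\lambda_{k+1}$, and $(\mathbf U_k,\epsilon)$-similar coarsenings whose contraction sets have equal size. For these coarsenings $\tilde\lambda_k=\gamma_2\hat\lambda_k$, so the next result concerns both forms of Theorem 3.3.

**Theorem 3.7** (Optimality). *One has $F^*(\epsilon)=1+\epsilon^2$ for $0<\epsilon\le\epsilon_*$, and $F^*(\epsilon)>1+\epsilon^2$ for $\epsilon_*<\epsilon<1$. Moreover,*
$$F^*(\epsilon)=\frac{1+o(1)}{2\pi}\ln\frac1{1-\epsilon^2}\qquad\text{as }\epsilon\to1.$$

The loss in Corollary 3.6(a) is also unavoidable, even when $\epsilon=0$.

**Proposition 3.8.** *For each integer $\ell\ge2$ there are graphs with $\mu_3\ge1/(3\ell^2)$ and arbitrarily small $\phi_2(G)$ in which contracting a single edge gives an $(\mathbf R_2,0)$-similar coarsening with*
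$$\frac{\phi_2(G_c)}{\phi_2(G)}\ge\frac\ell6\ge\frac1{11\sqrt{\mu_3}}.$$

## 4 Conclusions

Restricted spectral approximation is informative over the whole range $\epsilon<1$. Its worst-case effect on eigenvalues is now known exactly up to $\epsilon_*$ and asymptotically near $1$, and it preserves sparse cuts one by one.

Two questions remain. I have not determined the exact value of $F^*$ above $\epsilon_*$. I also do not know the best dependence on $\epsilon$ in Theorem 3.5 for general projections.

## A Deferred proofs

### A.1 A common lemma

In Sections A.1–A.4, I restrict $L$ and $\Pi$ to $(\ker L)^\perp$, which removes the same zero eigenvalues from $(\lambda_i)$ and $(\hat\lambda_i)$. The claims are immediate when $\lambda_k=0$, so after re-indexing one may assume $L\succ0$. The case $\epsilon=0$ follows by a limit. Let therefore $t=\epsilon^2\in(0,1)$, and scale $L$ so that $\lambda_k\le1\le\lambda_{k+1}$.

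Write $U=U_k$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $Z=(I-\Pi)U$ and
$$S=U^\top Z=Z^\top Z,\qquad C=I-S,\qquad E=Z^\top LZ.$$
Similarity means exactly that $E\preceq t\Lambda$. Define further
$$M=I-\Lambda,\qquad K=t\Lambda-S\Lambda S-SC,\qquad m(s)=\frac{t-s}{t-s^2}.\tag{4}$$

**Lemma A.1.** *One has $K\succeq0$, $0\preceq S\preceq tI$, and*
$$M+\sum_{j\ge0}t^{-j-1}S^jKS^j=m(S).\tag{5}$$
*In particular, both $M$ and the series are $\preceq m(S)$.*

*Proof.* The columns of $Z-US$ are orthogonal to $\mathbf U_k$ and have Gram matrix $SC$. Hence $E\succeq S\Lambda S+\lambda_{k+1}SC$, which gives $K\succeq0$.

Let $v$ be a unit eigenvector of $S$ with eigenvalue $s\in[0,1]$. Then $(t-s^2)\,v^\top\Lambda v\ge s-s^2\ge0$. Since $0<v^\top\Lambda v\le1$, it follows that $s\le t$.

Whenever $\|S\|<\sqrt t$, the map $X\mapsto tX-SXS$ has inverse $X\mapsto\sum_jt^{-j-1}S^jXS^j$. Applying this inverse to the identity $(tM-SMS)+K=tI-S$ yields (5). ∎

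I will also use that, for $0\le s\le t$,
$$m(s)\le\frac{1-s}{1-s^2}=\frac1{1+s}\le1-\frac s2.\tag{6}$$

### A.2 Proof of Proposition 3.2

Scale so that $\lambda_{k+1}=1$ and put $q(s)=(t-s^2)/(1-s)$. Lemma A.1 gives
$$\Lambda\succeq I-m(S)=S^{1/2}q(S)^{-1}S^{1/2}.$$
Equivalently, $\|q(S)^{-1/2}S^{1/2}\Lambda^{-1/2}\|\le1$, and so $S^{1/2}\Lambda^{-1}S^{1/2}\preceq q(S)$. Because $q(s)-s=(t-s)/(1-s)\le t$,
$$\|Z(\Lambda^{-1}-I)Z^\top\|=\|S^{1/2}(\Lambda^{-1}-I)S^{1/2}\|\le t.$$
Let $z=x-\Pi x$, for which $U^\top z=Z^\top z$. From $L^{-1}\preceq I+U(\Lambda^{-1}-I)U^\top$ one obtains $z^\top L^{-1}z\le(1+t)\|z\|_2^2$. Therefore
$$\|z\|_2^2=z^\top x\le\sqrt{1+t}\,\|z\|_2\|x\|_L.\qquad∎$$

### A.3 Proof of Theorem 3.3

Scale so that $\lambda_k=1$. The matrix $Y=\Pi U=U-Z$ satisfies $Y^\top Y=C\succ0$ and
$$Y^\top LY=\Lambda-\Lambda S-S\Lambda+E\ \preceq\ \Gamma:=(1+t)\Lambda-\Lambda S-S\Lambda.\tag{7}$$
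By the min-max principle and (3), it suffices to prove $\Gamma\preceq F(\epsilon)C$.

*Below the threshold.* Expanding both sides verifies that
$$(1+t)\big((1+t)C-\Gamma\big)=\big((1+t)I-S\big)M\big((1+t)I-S\big)+(1-t^2)S-SMS.\tag{8}$$
Set $s_0=1-\sqrt{1-t}$, so that $t=2s_0-s_0^2$. The identity
$$s_0(t-s^2)-2s(t-s)=(2-s_0)(s-s_0)^2$$
shows that $s\,m(s)\le s_0/2$ on $[0,t]$ and that $m(s_0)=1/2$. By Lemma A.1,
$$SMS\preceq S^2m(S)\preceq(s_0/2)\,S.$$
The condition $\epsilon\le\epsilon_*$ is equivalent to $s_0/2\le1-t^2$. Under it, (8) is positive semidefinite, as required.

*Above the threshold.* By (4),
$$\Gamma=C\Lambda C+SC+K\preceq C^2+SC+K=C+K.\tag{9}$$
To bound $K$, consider the function
$$h(z)=\sqrt{\frac{1-z/2}{1-z}}=\sum_{j\ge0}h_jz^j,$$
which is analytic in the unit disc and has real coefficients. Let $\beta=\sum_jh_j^2t^{j+1}$. For every vector $p$, Cauchy–Schwarz and Lemma A.1 give
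$$\|K^{1/2}h(S)p\|_2^2\le\beta\sum_jt^{-j-1}\|K^{1/2}S^jp\|_2^2\le\beta\,p^\top m(S)p.$$
By (6), $m(S)\preceq h(S)Ch(S)$. As $h(S)$ is invertible, $K\preceq\beta C$.

It remains to estimate $\beta$. The Taylor coefficients $a_j=4^{-j}\binom{2j}j$ of $(1-z)^{-1/2}$ obey Wallis' inequality $a_j^2\le1/(\pi j)$ for $j\ge1$. Moreover, $|h(z)|^2\le\frac12+\frac12|1-z|^{-1}$. Parseval's identity on the circle $|z|=\sqrt t$ thus yields
$$\sum_jh_j^2t^j\le\frac12+\frac12\sum_ja_j^2t^j\le1+\frac1{2\pi}\ln\frac1{1-t}.$$
Hence $\Gamma\preceq(1+\beta)C\preceq F(\epsilon)C$. ∎

### A.4 Proof of Theorem 3.4

Use the notation above with $\epsilon=\epsilon_k$. By (7), $Y^\top LY=\Lambda C+C\Lambda-(\Lambda-E)$. Since $C^{-1}\succeq I$ and $\Lambda-E\succeq0$, the min-max principle gives
$$\sum_{i\le k}\hat\lambda_i\le\operatorname{tr}(C^{-1}Y^\top LY)=2\operatorname{tr}\Lambda-\operatorname{tr}\big(C^{-1}(\Lambda-E)\big)\le\operatorname{tr}\Lambda+\operatorname{tr}E.$$
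The second inequality of the theorem follows from $E_{ii}=\|u_i-\Pi u_i\|_L^2\le\epsilon_i^2\lambda_i$.

For the first, set $p_i=\|\hat U_k^\top u_i\|_2^2\in[0,1]$. Then $\|\sin\Theta\|_F^2=\sum_{i>k}p_i=\sum_{i\le k}(1-p_i)$, and
$$\sum_{i\le k}(\hat\lambda_i-\lambda_i)=\sum_{i>k}\lambda_ip_i-\sum_{i\le k}\lambda_i(1-p_i)\ge(\lambda_{k+1}-\lambda_k)\|\sin\Theta\|_F^2.\qquad∎$$

### A.5 Proof of Theorem 3.5

Write $\mu=\mu_{k+1}$ and $\|x\|_D^2=x^\top Dx$.

**Lemma A.2.** *For every $x$ there is a coarse vector $g$ with $\|g\|_L^2\le\kappa\|x\|_L^2$ and $\mu\|x-g\|_D^2\le\kappa\|x\|_L^2$.*

*Proof.* Constants are coarse, so one may work in the space $\{x:1^\top Dx=0\}$ with the $L$-inner product. In this space, let $R$ and $Q$ be the orthogonal projections onto the vectors of $\mathbf R_k$ and onto the coarse vectors, respectively.

By similarity, the restriction of $RQ$ to $\operatorname{im}R$ is self-adjoint with spectrum in $[1-\epsilon^2,1]$. Choose $y\in\operatorname{im}R$ with $RQy=Rx$ and set $g=Qy$. Then $Rg=Rx$ and $\|g\|_L^2=\langle y,Rx\rangle_L\le\kappa\|Rx\|_L^2$. Consequently,
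$$\|x-g\|_L\le\|x-Rx\|_L+\sqrt{\kappa-1}\,\|Rx\|_L\le\sqrt\kappa\,\|x\|_L.$$
Since $R(x-g)=0$, also $\mu\|x-g\|_D^2\le\|x-g\|_L^2$.

If $\Pi$ takes degree-weighted averages, it is $D$-orthogonal, and I take $g=\Pi Rx$ instead. Then $\|g\|_L\le2\|x\|_L$. Proposition 3.2, applied to $D^{-1/2}LD^{-1/2}$ and $D^{1/2}\Pi D^{-1/2}$, gives
$$\|x-g\|_D^2=\|x-\Pi x\|_D^2+\|\Pi(x-Rx)\|_D^2\le3\|x\|_L^2/\mu.\qquad∎$$

*Rounding one set.* Define
$$J_i(\mathcal T)=\operatorname{cut}(\mathcal T)+\sqrt\mu\;w(\mathcal S_i\triangle\mathcal T).$$
Apply the lemma to the indicator $x$ of $\mathcal S_i$, for which $\|x\|_L^2=\operatorname{cut}(\mathcal S_i)$. Truncating $g$ to $[0,1]$ preserves both bounds. Let $e=|x-g|$, draw $\tau\in[0,1]$ with density $4\min\{\tau,1-\tau\}$, and consider the coarse set $\mathcal T=\{v:g(v)>\tau\}$.

A vertex $v$ belongs to $\mathcal S_i\triangle\mathcal T$ with probability at most $2e(v)^2$. For an edge $uv$, put $\Delta=|g(u)-g(v)|$. The function $\min\{\tau,1-\tau\}$ is 1-Lipschitz, is at most $e(u)$ at $g(u)$, and is at most $e(v)$ at $g(v)$. The edge is therefore cut with probability at most $2\Delta(e(u)+e(v)+\Delta)$. By Cauchy–Schwarz and $\mu\le2$,
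$$\mathbb E\,J_i(\mathcal T)\le2\|g\|_L^2+2\sqrt2\,\|g\|_L\|e\|_D+2\sqrt\mu\,\|e\|_D^2\le\frac{(4\sqrt2+2)\kappa}{\sqrt\mu}\operatorname{cut}(\mathcal S_i).$$
As $4\sqrt2+2<8$, every minimizer of $J_i$ among coarse sets satisfies both claimed inequalities.

*Disjointness.* Let $\mathcal T_i$ be such a minimizer of least volume. Suppose that $\mathcal O=\mathcal T_i\cap\mathcal T_l$ is nonempty for some $i\ne l$. Checking edge by edge,
$$\operatorname{cut}(\mathcal T_i\setminus\mathcal O)+\operatorname{cut}(\mathcal T_l\setminus\mathcal O)\le\operatorname{cut}(\mathcal T_i)+\operatorname{cut}(\mathcal T_l).$$
Each vertex of $\mathcal O$ lies in at most one of $\mathcal S_i,\mathcal S_l$. Removing it from both $\mathcal T_i$ and $\mathcal T_l$ thus cannot increase the total volume of the two symmetric differences. Hence $\mathcal T_i\setminus\mathcal O$ and $\mathcal T_l\setminus\mathcal O$ are again coarse minimizers, which contradicts the choice of least volume. ∎

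### A.6 Proof of Corollary 3.6

Write $\mu=\mu_{k+1}$ and $\phi=\phi_j(G)$. For (a), apply Theorem 3.5 to an optimal family. Then $w(\mathcal S_i\triangle\mathcal T_i)\le\frac12\min\{w(\mathcal S_i),w(\bar{\mathcal S}_i)\}$, so each denominator shrinks by at most a factor of two.

If $\phi\le\mu/(16\kappa)$, then (b) follows from (a). Otherwise,
$$\sqrt\mu\le\min\{\sqrt{16\kappa\phi},\ 16\kappa\phi/\sqrt\mu\}.$$
Lee et al. (2014, Theorem 1.2) show that every weighted graph has $j$ disjoint nonempty sets with $\operatorname{cut}(\mathcal S_i)/w(\mathcal S_i)=O(\sqrt{\mu_{2j}\log j})$. The same bound holds for $\phi_j$, because a set with more than half the volume can be replaced by the complement of the others. Apply this to $G_c$ with its self-loops. By (2), its $2j$-th normalized eigenvalue is at most $\kappa\mu_{2j}\le\kappa\mu$. Hence $\phi_j(G_c)=O(\sqrt{\kappa\mu\log j})$, which proves (b). ∎

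### A.7 Proof of Theorem 3.7

The upper bounds are given by Theorem 3.3. For the lower bounds, I first build matrix examples and then realize them by graphs.

*A matrix model.* Let $t=\epsilon^2$. Take $r\times r$ matrices $0\prec\Lambda\preceq I$ and $0\prec S\prec I$, where $S=\operatorname{diag}(s_i)$ but $\Lambda$ need not be diagonal. Define $C,M,K,\Gamma$ by the same formulas as before, and suppose that $K\succeq0$. Set
$$\Lambda'=I+(SC)^{-1/2}K(SC)^{-1/2},\qquad L_0=\Lambda\oplus\Lambda',\qquad P_0=[\,C^{1/2}\ \ S^{1/2}\,].$$
The first $r$ coordinates span a lowest eigenspace of $L_0$. On it, $Z^\top=[\,S\ \ {-(SC)^{1/2}}\,]$, and hence
$$Z^\top L_0Z=S\Lambda S+SC+K=t\Lambda.$$
The model thus has similarity constant $\epsilon$. Also $P_0P_0^\top=I$, and the reduced matrix is
$$H=C^{1/2}\Lambda C^{1/2}+S+C^{-1/2}KC^{-1/2}=C^{-1/2}\Gamma C^{-1/2}.\tag{10}$$

**Lemma A.3.** *Suppose that $K\succ0$, and that the matrices*
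$$W_1=C^{1/2}\Lambda C^{1/2}\qquad\text{and}\qquad W_2=C^{-1/2}(t\Lambda-S\Lambda S)C^{-1/2}$$
*have nonpositive off-diagonal entries and positive row sums. Then $F^*(\epsilon)\ge\|H\|$.*

*Proof.* Since $K\succ0$ forces $t>s_is_j$, the hypotheses persist when $t$ is slightly decreased. At an arbitrarily small cost in $\|H\|$, the similarity constant may thus be taken strictly below $\epsilon$. Further, $\Lambda'\succ I$ provides a spectral gap, so the low eigenspace and the similarity constant vary continuously under perturbations.

Change variables by $y=(C^{1/2}\oplus S^{1/2})x$. The energy becomes $x^\top(W_1\oplus W_2)x$. This is the energy of a graph on $2r$ vertices and an additional ground vertex held at zero, whose edges have the row sums as weights. The squared norm becomes $\sum_i\nu_ix_i^2$, with masses $\nu_i=1-s_i$ and $\nu_{r+i}=s_i$. The projection takes mass-weighted averages over the pairs $\{i,r+i\}$.

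Now make three arbitrarily small perturbations. Add a light edge within each pair. Make the masses rational, keeping the total of each pair equal to one. Finally, release the ground vertex and give it a large integer mass $\nu_0$. Modulo constants, the last step only subtracts $(\sum_{i\ge1}\nu_ix_i)^2/(\nu_0+r)$ from the squared norm.

To remove the masses, let $d$ be a common denominator. Replace each vertex of mass $\nu$ by a clique of $d\nu$ vertices with very heavy edges. Replace each edge of weight $a$ by a uniform complete bipartite graph of total weight $da$. Each pair of cliques forms a connected contraction set of size $d$, and the ground clique is split into $\nu_0$ such sets.

The vectors that are constant on cliques are invariant under both $L$ and $\Pi$, and they reproduce the problem with masses. On their orthogonal complement, all Rayleigh quotients are arbitrarily large. Taking $k=r+1$ and recalling $\|\Lambda\|\le1$ proves the claim. ∎

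*The value $1+\epsilon^2$.* Take $r=1$, $\Lambda=1$ and $S=s\in(0,t)$. Then $K=t-s>0$ and $H=1+(t-s)/(1-s)$. Letting $s\to0$ in Lemma A.3 gives $F^*(\epsilon)\ge1+t$.

*The threshold.* If $\epsilon>\epsilon_*$, choose $b\in(0,1/2)$ with $bs_0>1-t^2$. For small $\eta>0$, set
$$S=\operatorname{diag}(0,s_0),\qquad v=\Big(\eta\big(1-\tfrac{s_0}{1+t}\big),\,1\Big)^\top,\qquad\Lambda=I-b\,vv^\top,\qquad p=(-1,\eta)^\top.$$
Since $v^\top((1+t)I-S)p=0$, the quadratic form (8) takes at $p$ the value $\eta^2s_0(1-t^2-bs_0)<0$. Thus $\|C^{-1/2}\Gamma C^{-1/2}\|>1+t$.

As $\eta\to0$, the matrix $K$ tends to $\operatorname{diag}\big(t,(t-s_0^2)(\frac12-b)\big)\succ0$. The matrices $W_1,W_2$ have negative off-diagonal entries and tend to positive diagonal matrices. Fix a small $\eta$, and then replace $S_{11}=0$ by a sufficiently small positive number. Lemma A.3 gives $F^*(\epsilon)>1+t$.

*Logarithmic growth.* Let $\epsilon\to1$ and put $\tau=\operatorname{artanh}\epsilon=\frac12\ln\frac1{1-t}+O(1)$. For $i=1,\dots,r$, set
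$$\eta=\tau^{-1/2},\qquad r=\lfloor(\tau-2\sqrt\tau)/\eta\rfloor,\qquad\theta_i=\sqrt\tau+i\eta,\qquad s_i=\epsilon\tanh\theta_i<t.$$
Take $v_i=\sqrt{t-s_i}$ and $K=\frac\eta{\pi+\eta}vv^\top$, and let $\Lambda$ solve $t\Lambda-S\Lambda S=SC+K$. Then (5) holds, and the addition formula for $\cosh$ turns it into
$$I-\Lambda=m(S)^{1/2}\Big(I-\frac\eta{\pi+\eta}\Sigma\Big)m(S)^{1/2},\qquad\Sigma_{ij}=\operatorname{sech}(\theta_i-\theta_j).$$
The row sums of $\Sigma$ are less than $1+\eta^{-1}\int_{\mathbb R}\operatorname{sech}=1+\pi/\eta$, so $\Lambda\prec I$. By (5) and (6), $\Lambda\succeq S/2$. The model is therefore valid. Since $(t-s_i)/(1-s_i)=\epsilon\tanh(\tau-\theta_i)$, equation (10) gives
$$\|H\|\ge\|C^{-1/2}KC^{-1/2}\|=\frac{\epsilon\eta}{\pi+\eta}\sum_{i=1}^r\tanh(\tau-\theta_i)=(1+o(1))\frac\tau\pi.\tag{11}$$

This model does not have the sign pattern of Lemma A.3 and needs a different realization. In the orthonormal basis formed by the rows of $P_0$ and of $[\,S^{1/2}\ \ {-C^{1/2}}\,]$, it reads
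$$L_0=\begin{pmatrix}H&B\\B^\top&A\end{pmatrix},\qquad B=C^{1/2}\Lambda S^{1/2}-S^{1/2}\Lambda'C^{1/2}.$$
Here $\|C\|\le4e^{-2\sqrt\tau}$ and, by the equalities in (11), $\|\Lambda'\|=O(\tau)$. Thus $\|B\|=O(\tau e^{-\sqrt\tau})$. Put $N=(r+1)^2=O(\tau^3)$. Using $H\succeq S$ and $\Lambda\succeq S/2$, for $\epsilon$ close to one we have
$$H\succeq0.9I,\qquad A\succeq0.45I,\qquad\|B\|<1/(4N).$$

It is a classical fact that any $0=\alpha_0<\alpha_1\le\dots\le\alpha_r$ is the spectrum of a Laplacian on $r+1$ vertices. Indeed, take $\sum_{i=1}^r(\alpha_i-\alpha_{i-1})Q_{r+2-i}$, where $Q_l$ is the Laplacian of the clique with weights $1/l$ on the first $l$ vertices. The $Q_l$ are nested orthogonal projections of rank $l-1$.

Let $X_H$ and $X_A$ be such Laplacians, with the spectra of $H-\frac14I$ and $A-\frac14I$ as their nonzero eigenvalues. Define
$$L_1=X_H\otimes I+I\otimes X_A+\tfrac14\big(I-11^\top/N\big).$$
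All its off-diagonal entries are at most $-1/(4N)$. In suitable orthonormal bases of
$$\operatorname{span}(1),\qquad1^\perp\otimes1,\qquad1\otimes1^\perp,\qquad1^\perp\otimes1^\perp,$$
it equals $0\oplus H\oplus A\oplus\Xi$, where $\Xi\succeq(0.9+0.45-0.25)I\succ I$.

Insert the blocks $B$ and $B^\top$ between the second and third summands. This perturbation is symmetric, annihilates $1$, and changes each entry by less than $1/(4N)$. The result is the Laplacian of a complete graph with positive weights, and it is orthogonally equivalent to $0\oplus L_0\oplus\Xi$.

Contract the sets $\{i\}\times\{1,\dots,r+1\}$. The coarse vectors are exactly the first two summands, so $\Pi$ acts on the copy of $L_0$ as in the model. For $k=r+1$, the coarsening is $(\mathbf U_k,\epsilon)$-similar, with $\lambda_k=\|\Lambda\|<1\le\lambda_{k+1}$ and $\hat\lambda_k=\|H\|$. The claim follows from (11). ∎

### A.8 Proof of Proposition 3.8

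Fix $0<\theta\le1/(2\ell)$ and define
$$\omega=\frac{\sin\theta}{\sin\ell\theta}\le\frac2\ell,\qquad\Omega=\frac{\cos\theta\,(\cos\theta+\cos\ell\theta)}{\sin\theta\,\sin\ell\theta}\ge1.$$
Take two paths $a_0,\dots,a_{\ell+1}$ and $b_0,\dots,b_{\ell+1}$. In each, the last edge has weight $\Omega$ and the others have weight one. Add the edges $a_0b_0$, $a_0b_\ell$ and $b_0a_\ell$, each of weight $\omega$. The coarsening contracts $a_0b_0$.

Suppose that $x$ vanishes at $a_\ell$ and $b_\ell$. For $i<\ell$, the value $x(a_i)^2$ is at most $\ell$ times the energy on the unit edges of its path, and the degrees of these vertices sum to at most $3\ell$. The term $\Omega\,x(a_{\ell+1})^2$ equals the energy of the last edge. The same holds for the second path, so $\|x\|_D^2\le3\ell^2\|x\|_L^2$. By Courant–Fischer, $\mu_3\ge1/(3\ell^2)$.

Next, set $f(a_i)=\sin i\theta$ for $i\le\ell$, $f(a_{\ell+1})=\sin(\ell\theta)/\cos\theta$, and $f(b_i)=-f(a_i)$. Substitution shows that $Lf=(1-\cos\theta)Df$, the equations at $a_0$ and $a_\ell$ being the definitions of $\omega$ and $\Omega$. Since $1-\cos\theta\le1/(8\ell^2)<\mu_3$, one has $\mathbf R_2=\operatorname{span}(1,f)$. Both vectors are coarse, so the coarsening is $(\mathbf R_2,0)$-similar.

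Let $V$ be the total volume. Separating the two paths gives $\phi_2(G)\le6\omega/V\le12/(\ell V)$, which tends to zero as $\theta\to0$. The coarse graph is connected through edges of weight at least one, so $\phi_2(G_c)\ge2/V$. The ratio is at least $\ell/6\ge1/(6\sqrt{3\mu_3})\ge1/(11\sqrt{\mu_3})$. ∎
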